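# Is the Square Loss Optimal for Lasso-based Classification? A Large Dimensional Analysis of Losses and Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso classifier fits the labels by $\ell_1$-penalized least squares. This paper asks whether another convex data-fit term could classify better, each method being optimally tuned. We answer the question for two-class Gaussian mixtures with a general common covariance, when the dimension $p$ and the sample size $n$ grow proportionally. No convex loss that treats all samples alike beats the square loss. This covers the logistic, hinge and hard-margin losses, and needs neither smoothness nor strong convexity. When $\lim p/n<1$, the samples need not be treated alike. When $p/n$ is large, this condition is essential. There are sparse isotropic mixtures on which the Lasso has error at least 49% for every penalty, while discarding 1% of the samples brings the tuned error down to 1%. Finally, for isotropic data, one step of the iterative soft-thresholding algorithm (ISTA) is at least as accurate as all these estimators.

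## 1. Introduction

**The Lasso as a classifier.** The Lasso (Tibshirani, 1996) becomes a sparse linear classifier when it is applied to labels $\pm1$. Tiomoko et al. (2022) study this classifier in large dimensions through ISTA, and use their prediction of its error to select the regularization parameter.

**On the choice of the loss.** Least squares is not the usual choice for classification. Tiomoko et al. motivate it by its tractability, by experiments, and by an optimality theorem of Mai & Liao (2019). That theorem concerns the ridge penalty, under which the estimator is asymptotically a linear function of a Gaussian vector. Under the $\ell_1$ penalty the function is nonlinear, and the Lasso can select at most $n$ features. We ask whether the square loss is still the best data-fit term in this case.

**State of the art.** For Gaussian classes in fixed dimension, Efron (1975) showed that discriminant analysis is more efficient than logistic regression. In the proportional regime, the square loss is known to be optimal without a penalty (Mai & Liao, 2019; Taheri et al., 2020) and with a ridge penalty (Mai & Liao, 2019). For other penalties, fixed-point equations describe the error of a given loss, both for Gaussian mixtures (Loureiro et al., 2021) and beyond (Zhang et al., 2026). To our knowledge, the best loss under the $\ell_1$ penalty has not been identified.

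**Our contributions.**

- The tuned Lasso is asymptotically at least as accurate as every $\ell_1$-penalized estimator with a permutation-invariant convex loss. Invariance can be dropped when $\lim p/n<1$ (Theorem 1).
- For isotropic data, the tuned first ISTA iterate is at least as accurate as the estimator obtained from any convex loss, invariant or not (Theorem 2).
- Invariance cannot be dropped from Theorem 1 in general. Discarding an arbitrarily small fixed fraction of the data can take the tuned Lasso from almost chance level to almost zero error (Theorem 3).

**Outline of the paper.** Section 2 describes the estimators and the data. Section 3 presents the method and the two optimality results. Section 4 treats subsampling. Complete proofs are in the appendix.

**Related work.** Optimal tuning is often expected to make learning curves monotone. Nakkiran et al. (2021) prove this for isotropic ridge regression, and give a two-dimensional counterexample with non-Gaussian, heteroscedastic data. Patil et al. (2024) observe monotonicity numerically for tuned Lasso regression, whereas the untuned minimum $\ell_1$-norm interpolator is not monotone (Li & Wei, 2021). Theorem 3 shows that in classification even oracle tuning on isotropic Gaussian data does not ensure monotonicity.

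The first ISTA iterate is a version of nearest shrunken centroids (Tibshirani et al., 2002). Theorem 2 is the $\ell_1$ counterpart of the optimality of infinite ridge regularization for balanced isotropic mixtures (Mai & Liao, 2019; Mignacco et al., 2020).

From a technical point of view, we use Gordon's comparison inequality in the form of Thrampoulidis et al. (2015). We make it uniform by discretization, as Miolane & Montanari (2021) do for the regularization parameter. Inequality (3) below is a form of the Cauchy–Schwarz bound behind the earlier optimality results. The additional steps are inequality (4) and its use at the end of the Lasso path.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb 1$ for the all-ones vector of $\mathbb R^n$, and $e=\mathbb 1/\sqrt n$. The variable $Z$ is standard normal and $Q(z)=\mathbb P(Z>z)$. The soft threshold $S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ acts entrywise. The convex conjugate of $L$ is $L^*$.

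## 2. Model and Assumptions

### 2.1. Classification Formalism

**Optimization problem.** Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have labels $y\in\{-1,1\}^n$. Let $A\in\mathbb R^{n\times p}$ have rows $y_ix_i^{\mathsf T}$, so that $A\omega$ is the vector of training margins. A *loss* is a deterministic, proper, closed, convex function $L:\mathbb R^n\to(-\infty,\infty]$, which may depend on $n$ in any way. We consider

$$\min_{\omega\in\mathbb R^p}\ L(A\omega)+\lambda\|\omega\|_1 . \tag{1}$$

The Lasso corresponds to the square loss $L(u)=\frac12\|\mathbb 1-u\|^2$.

A loss is *symmetric* if it is invariant under permutations of its arguments. Every margin loss $\sum_i\ell(u_i)$ is symmetric. So are the hard-margin constraint $\min_iu_i\ge1$ and the sum of the $r$ largest hinge losses. A loss that ignores some prescribed samples is not.

The optimality conditions for (1) are

$$-\psi\in\partial L(A\omega),\qquad A^{\mathsf T}\psi\in\lambda\,\partial\|\omega\|_1 . \tag{2}$$

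Let $\Omega(L)$ consist of $0$ and of all $\omega$ satisfying (2) for some $(\lambda,\psi)$ with

$$\lambda,\ \|\omega\|,\ \|\psi\|\in[B_n^{-1},B_n],\qquad B_n=\exp(e^{\sqrt n}).$$

This doubly exponential window takes the place of regularity assumptions on $L$. For the logistic and hinge losses, with probability tending to one, it only excludes penalties below $n^2/B_n$ and nonzero solutions of norm below $1/B_n$. Solutions need not be unique.

**Iterative soft-thresholding algorithm.** ISTA starts from $\omega^0=0$ and iterates $\omega^{j+1}=S_{\tau\lambda}(\omega^j+\tau X(y-X^{\mathsf T}\omega^j))$. For a small enough step $\tau$ it converges to a Lasso solution (Daubechies et al., 2004). Its first iterate is $\omega^1=\tau S_\lambda(Xy)$.

### 2.2. Large-Dimensional Framework

**Assumption 1 (Growth rate).** *As $n\to\infty$, $p/n\to c_0\in(0,\infty)$.*

**Assumption 2 (Distribution of the data).** *Given the labels, the $x_i\sim\mathcal N(y_i\mu,\Sigma)$ are independent. The quantities $\|\mu\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded in $n$.*

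No sparsity or limiting profile is required of $\mu$. The rule $\operatorname{sign}(\omega^{\mathsf T}x)$ has test error $Q(\rho(\omega))$, where

$$\rho(\omega)=\frac{\mu^{\mathsf T}\omega}{\|\Sigma^{1/2}\omega\|},\qquad \rho(0)=0 .$$

We compare three optimally tuned errors:

- $\mathcal E(L)$ is the infimum of the error over $\Omega(L)$.
- $\mathcal E_{\rm Lasso}(n')$ is its infimum over all Lasso solutions computed from the first $n'$ samples, for all $\lambda>0$. No window is imposed.
- $\mathcal E_1$ is the infimum over $\lambda>0$ of the error of $\omega^1$.

## 3. Main Results and Proof Sketch

### 3.1. Outline of the Main Technical Steps

**Preliminaries.** Take $\Sigma=I_p$ in this outline, and write the empirical mean as $Xy/n=\mu+g$. To a solution of (2) we attach the numbers

$$t=\frac{\langle e,\psi\rangle}{\|\psi\|},\qquad \alpha=\frac{\lambda}{\sqrt n\,\|\psi\|}.$$

**Reduction to one thresholding step.** Outside a degenerate regime, which is treated separately, $\omega$ has asymptotically the same error as $\eta=S_\alpha(t\mu+g)$. Put $d=\|\eta\|$ and $k=\langle g,\eta\rangle/d$. Up to vanishing terms, every loss satisfies

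$$t^2+d^2\le1, \tag{3}$$

with equality for the square loss. At fixed $\alpha$, the number $\rho(\eta)$ is the derivative of the convex function $t\mapsto d$, so it increases with $t$. Hence the Lasso is at least as good as any competitor whose threshold $\alpha$ it can match.

**The end of the Lasso path.** When $p>n$, the Lasso cannot match all thresholds. Its path stops at interpolation, where $kd=1$ and $\alpha$ is still positive. To control competitors beyond this point, we show that symmetric losses with $k\ge1$ also satisfy

$$k(1-t^2)\le d . \tag{4}$$

Together, (3) and (4) imply that such a competitor is no better than the endpoint of the Lasso path.

### 3.2. Main Results - Optimal Loss and First Iterate

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $L=L_n$ be any sequence of losses. If the losses are symmetric, or if $c_0<1$, then for every $\delta>0$*

$$\mathbb P\big(\mathcal E_{\rm Lasso}(n)\le\mathcal E(L)+\delta\big)\to1 .$$

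**Theorem 2.** *Let Assumptions 1 and 2 hold with $\Sigma=I_p$. For any sequence of losses, symmetric or not, and every $\delta>0$,*

$$\mathbb P\big(\mathcal E_1\le\mathcal E(L)+\delta\big)\to1 .$$

### 3.3. Main Theoretical Insights

**The role of the loss.** The loss affects the error only through $t$ and $\alpha$. The quantity $nt^2=(\sum_i\psi_i)^2/\sum_i\psi_i^2$ is the usual effective sample size of a mean with weights $\psi_i$. At a given threshold, the square loss makes it as large as (3) allows. Theorem 1 holds even if the competing loss is designed with knowledge of $\mu$ and $\Sigma$.

**The cost of iterating.** The first ISTA iterate weights all samples equally, so it has $t=1$. It is not subject to (3), and it can use every threshold. On isotropic data, running ISTA to convergence gives up both advantages.

## 4. Application to Sample Selection

Training on $n'<n$ samples amounts to using the non-symmetric loss $\frac12\sum_{i\le n'}(1-u_i)^2$. Our analysis therefore bears on whether more data help the tuned Lasso.

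**Corollary 1.** *Let Assumptions 1 and 2 hold with $c_0<1$. For all $\kappa\in(0,1)$ and $\delta>0$, with probability tending to one, $\mathcal E_{\rm Lasso}(n)\le\mathcal E_{\rm Lasso}(\lfloor\kappa n\rfloor)+\delta$.*

For large $c_0$ this fails by the largest possible margin.

**Theorem 3.** *Let $\kappa\in(0,1)$ and $\delta\in(0,1/2)$. There is a model satisfying Assumptions 1 and 2, with $\Sigma=I_p$ and at most $\delta p$ nonzero entries in $\mu$, such that with probability tending to one*

$$\mathcal E_{\rm Lasso}(n)\ge\tfrac12-\delta,\qquad \mathcal E_{\rm Lasso}(\lfloor\kappa n\rfloor)\le\delta,\qquad \mathcal E_1\le\delta .$$

By Theorem 1, every symmetric loss is also near chance level on the full sample of this model.

The model has many weak features, which together carry almost all the information. It also has a few stronger features, which together carry almost none. On the subsample, the stronger features stay below the selection threshold. The Lasso then spreads its weight over many weak features and classifies well. On the full sample, the stronger features cross the threshold and take almost all of the Euclidean norm of $\omega$. A penalty large enough to remove them also removes nearly all the weak features.

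## 5. Concluding Remarks

Under the $\ell_1$ penalty, the square loss is optimal among convex losses that treat the samples alike, but not among all convex losses.

The results concern Gaussian classes with opposite means, no intercept and oracle tuning. Some distributional restriction is to be expected, since the square loss can be suboptimal for non-Gaussian mixtures already under a ridge penalty (Mai & Liao, 2024). The ratio $c_0$ in our proof of Theorem 3 is constant but very large. We do not determine the smallest ratio at which more data can hurt. By Corollary 1, it is at least one.

---

# Appendix

Section A fixes the setting and the probabilistic tools. Section B reduces problem (1) to a thresholding problem and proves Theorems 1 and 2. Section C proves Corollary 1 and Theorem 3.

## A. Setting and tools

The constants $c,C>0$ depend only on the bounds in Assumptions 1 and 2 and may change from line to line. We take $n$ large and put $\varepsilon=n^{-1/5}$.

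### A.1. Whitening and regular triples

Replace $(A,\omega,\mu)$ by $(A\Sigma^{-1/2},\Sigma^{1/2}\omega,\Sigma^{-1/2}\mu)$. Then $A=\mathbb 1\mu^{\mathsf T}+G$ with $G$ standard Gaussian, and $\rho(\omega)=\langle\mu,\omega\rangle/\|\omega\|$. The penalty becomes

$$R(\omega)=\|\Sigma^{-1/2}\omega\|_1=\max_{z\in K}\langle z,\omega\rangle,\qquad K=\Sigma^{-1/2}[-1,1]^p ,$$

and $c\|\omega\|\le R(\omega)\le C\sqrt n\,\|\omega\|$.

Call $(\lambda,\omega,\psi)$ a *regular triple* for $L$ if $\lambda,\|\omega\|,\|\psi\|\in[B_n^{-2},B_n^2]$ and

$$A^{\mathsf T}\psi\in\lambda\,\partial R(\omega),\qquad L(A\omega)+L^*(-\psi)+\psi^{\mathsf T}A\omega\le\|\omega\|\,\|\psi\| . \tag{5}$$

We call the left side of the inequality the *gap*. It vanishes under (2), so every nonzero element of $\Omega(L)$ belongs to a regular triple. We prove Theorems 1 and 2 with $\Omega(L)$ enlarged to all regular triples.

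### A.2. Gaussian tools

We use Gaussian concentration: if $\zeta\sim\mathcal N(0,I/n)$ and $f$ is $C$-Lipschitz, then $\operatorname{Var}f(\zeta)\le C^2/n$ and

$$\mathbb P(|f(\zeta)-\mathbb Ef(\zeta)|\ge\varepsilon)\le2\exp\big(-n^{3/5}/(2C^2)\big). \tag{6}$$

**Lemma 1** (Gordon's inequality; Thrampoulidis et al., 2015)**.** *Let $\mathcal W\subset\mathbb R^p$ and $\mathcal V\subset\mathbb R^n$ be compact, and let $\Lambda$ be continuous. Let $g\sim\mathcal N(0,I_p/n)$ and $h\sim\mathcal N(0,I_n/n)$ be independent. Put*

$$F(w,v)=-\frac{v^{\mathsf T}Gw}{\sqrt n}+\Lambda(w,v),\qquad \tilde F(w,v)=-\|v\|\langle g,w\rangle-\|w\|\langle h,v\rangle+\Lambda(w,v).$$

*Then for all $z\in\mathbb R$,*

$$\mathbb P\big(\inf_{\mathcal W}\sup_{\mathcal V}F<z\big)\le2\,\mathbb P\big(\inf_{\mathcal W}\sup_{\mathcal V}\tilde F\le z\big),\qquad \mathbb P\big(\sup_{\mathcal V}\inf_{\mathcal W}F>z\big)\le2\,\mathbb P\big(\sup_{\mathcal V}\inf_{\mathcal W}\tilde F\ge z\big).$$

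The second inequality is the first one applied to $-F$ and $G^{\mathsf T}$.

The lemma remains true if we subtract from $\Lambda$ a function $J:\mathcal V\to(-\infty,\infty]$ that is bounded below and not identically infinite. To see this, partition $\{J<\infty\}$ into finitely many pieces of diameter at most $r$. In each piece keep one point where $J$ is within $r$ of its infimum on that piece. Apply the lemma to this finite set and let $r\to0$. All four optimal values converge pointwise.

### A.3. The thresholding problem

From now on $g=G^{\mathsf T}\mathbb 1/n$, and $h\sim\mathcal N(0,I_n/n)$ is independent of $G$. The dependence between $g$ and $G$ is harmless, because Lemma 1 compares only laws. For $|t|\le1$ and $\alpha\ge0$ define

$$f_{t,\alpha}(w)=\langle t\mu+g,w\rangle-\alpha R(w),\qquad d(t,\alpha)=\max_{\|w\|=1}f_{t,\alpha}(w).$$

Let $\eta$ be $t\mu+g$ minus its projection onto $\alpha K$. Then $f_{t,\alpha}(w)\le\langle\eta,w\rangle$, with equality at $w=\eta$. Hence $d(t,\alpha)_+=\|\eta\|$. If $d=d(t,\alpha)>0$, every unit vector $w$ satisfies

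$$f_{t,\alpha}(w)\le d-\tfrac d2\,\|w-\eta/d\|^2 . \tag{7}$$

When $\Sigma=I_p$, we have $\eta=S_\alpha(t\mu+g)$.

Let $\mathcal G_n$ be the event on which the following hold.

1. $\|A\|\le C\sqrt n$, $\|g\|\le C$ and $|\|h\|-1|+|\langle e,h\rangle|\le\varepsilon$.
2. The smallest nonzero singular value of $A$ is at least $n^{-3}$.
3. If $c_0<1$, then $\|(I-ee^{\mathsf T})G\omega\|^2\ge cn\|\omega\|^2$ for all $\omega$.
4. $|d(t,\alpha)-\mathbb Ed(t,\alpha)|\le\varepsilon$ for all $|t|\le1$ and $0\le\alpha\le n$.

Its probability tends to one. Items 1 and 3 are standard bounds for Gaussian vectors and extreme singular values (Davidson & Szarek, 2001). For item 2, each row if $n\le p$, or each column otherwise, is at distance at least $n^{-2}$ from the span of the others, except with probability $n^{-2}$. Item 4 follows from (6) on a grid of polynomial size, since $d$ is Lipschitz in $g,t,\alpha$ with constants $1,C,C\sqrt n$.

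We shall intersect $\mathcal G_n$ with a few more events of probability tending to one, without renaming it. All limits below are taken along sequences of realizations in $\mathcal G_n$.

**Lemma 2.**

*(i) If $|t'|\le|t|\le1$ and $\alpha\le\alpha'\le n$, then $d(t',\alpha')\le d(t,\alpha)+2\varepsilon$.*

*(ii) If $\alpha\sqrt n$ stays bounded, then $\liminf d(t,\alpha)>0$.*

*(iii) If $\|w\|=1$ and $R(w)=o(\sqrt n)$, then $\langle g,w\rangle\to0$.*

*Proof.* The function $\mathbb Ed$ is even and convex in $t$ and nonincreasing in $\alpha$. This gives (i).

The number $d(0,\alpha)_+=\operatorname{dist}(g,\alpha K)$ is within constant factors of $\|S_\alpha(\Sigma^{1/2}g)\|$. By item 4 and the variance bound, for fixed $a$ the number $d(0,a/\sqrt n)_+^2$ is, up to $o(1)$, within constant factors of

$$\frac1n\sum_{j=1}^p\mathbb E\,S_a\big(\Sigma_{jj}^{1/2}Z\big)^2 .$$

For fixed $a$ this sum is bounded below, and with (i) this gives (ii). The sum tends to zero as $a\to\infty$, uniformly in $n$. Since $|\langle g,w\rangle|\le d(0,a/\sqrt n)+aR(w)/\sqrt n$, we get (iii). ∎

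## B. Large dimensional analysis of a convex loss

### B.1. Reduction to the thresholding problem

For a regular triple, set

$$t=\frac{\langle e,\psi\rangle}{\|\psi\|},\qquad \alpha=\frac\lambda{\sqrt n\|\psi\|},\qquad \rho=\rho(\omega),\qquad d=d(t,\alpha).$$

Since $\lambda R(\omega)=\psi^{\mathsf T}A\omega$, we have $\alpha\le C$ on $\mathcal G_n$.

**Proposition 1.** *With probability tending to one, every regular triple for $L$ admits a unit vector $w$ with the following properties, where $k=\langle g,w\rangle$ and the $o(1)$ terms are uniform over triples.*

*(a) $\langle\mu,w\rangle=\rho+o(1)$ and $f_{t,\alpha}(w)=d-o(1)$.*

*(b) $t^2+d^2\le1+o(1)$.*

*(c) If $L$ is symmetric and $k\ge1$, then $k(1-t^2)\le d+o(1)$.*

*(d) If $L$ is the square loss, then $d\ge-o(1)$, $\ t^2+d^2=1+o(1)$ and $kd\ge1-C\|\psi\|/\sqrt n-o(1)$.*

*Proof.* **Step 1: discretization.** Approximate $\lambda,\|\omega\|,\|\psi\|$ by points $\lambda',q,b$ of a geometric grid of ratio $1+n^{-2}$ in $[B_n^{-2},B_n^2]$. Approximate $\rho,t$ by points $\rho',t'$ of a grid of mesh $n^{-2}$ in $[-C,C]$. There are at most $e^{4\sqrt n}$ *cells* $(\lambda',q,b,\rho',t')$. For each cell put

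$$\alpha'=\frac{\lambda'}{b\sqrt n},\qquad J(v)=\frac{L^*(-bv)}{qb\sqrt n},\qquad \Lambda(w,v)=-\langle e,v\rangle\langle\mu,w\rangle+\alpha'R(w)-J(v),$$

$$\mathcal W=\{w:|\|w\|-1|\le\tfrac1n,\ |\langle\mu,w\rangle-\rho'|\le\tfrac1n\},\qquad \mathcal V=\{v:|\|v\|-1|\le\tfrac1n,\ |\langle e,v\rangle-t'|\le\tfrac1n\}.$$

Discard the cells in which $\mathcal W$ is empty or $J$ is nowhere finite on $\mathcal V$. Define $F$ and $\tilde F$ as in Lemma 1. The function $J$ is proper and convex, hence bounded below on bounded sets.

In its own cell, a regular triple has $\hat w=\omega/q\in\mathcal W$ and $\hat v=\psi/b\in\mathcal V$. The Fenchel–Young inequality and the gap bound in (5) give $F(\hat w,v)\le F(\hat w,\hat v)+2n^{-1/2}$ for all $v$. The inclusion in (5) gives $F(w,\hat v)\ge F(\hat w,\hat v)-Cn^{-3/2}$ for $\|w\|\le3$. Therefore

$$\inf_{\mathcal W}\sup_{\|v\|\le3}F\le\sup_{\mathcal V}\inf_{\|w\|\le3}F+\varepsilon . \tag{8}$$

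**Step 2: comparison.** Let

$$U=\inf_{\mathcal W}\sup_{\|v\|\le3}\tilde F,\qquad V=\sup_{\mathcal V}\inf_{\|w\|\le3}\tilde F .$$

Both are finite and $5$-Lipschitz in $(g,h)$. By (6), Lemma 1 and a union bound, with probability tending to one we have in all cells

$$|U-\mathbb EU|\le\varepsilon,\quad |V-\mathbb EV|\le\varepsilon,\quad \inf_{\mathcal W}\sup_{\|v\|\le3}F\ge\mathbb EU-\varepsilon,\quad \sup_{\mathcal V}\inf_{\|w\|\le3}F\le\mathbb EV+\varepsilon .$$

By (8), $U\le V+5\varepsilon$ in the cell of any regular triple. Choose $\tilde w\in\mathcal W$ and $\tilde v\in\mathcal V$ attaining $U$ and $V$ within $\varepsilon$. Then

$$\sup_{\|v\|\le3}\tilde F(\tilde w,v)\le\inf_{\|u\|\le3}\tilde F(u,\tilde v)+7\varepsilon .$$

Thus, on the balls of radius 3, $\tilde w$ minimizes $\tilde F(\cdot,\tilde v)$ and $\tilde v$ maximizes $\tilde F(\tilde w,\cdot)$, each within $7\varepsilon$. Set $w=\tilde w/\|\tilde w\|$ and $D=-\langle h,\tilde v\rangle$.

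**Step 3: proof of (a) and (b).** Up to an additive constant and a uniform error $O(\varepsilon)$, $\tilde F(u,\tilde v)$ equals $D\|u\|-f_{t,\alpha}(u)$ on the ball. The minimum of this function is $-3(d-D)_+$. Hence $D-f_{t,\alpha}(w)+3(d-D)_+\le O(\varepsilon)$, and so

$$\big(d-f_{t,\alpha}(w)\big)+|d-D|=O(\varepsilon). \tag{9}$$

Since $\tilde w\in\mathcal W$, this proves (a). The vectors $e,h$ are orthonormal up to $O(\varepsilon)$, so $\langle e,\tilde v\rangle^2+\langle h,\tilde v\rangle^2\le1+O(\varepsilon)$. This proves (b).

For the remaining steps, note that $\tilde v$ maximizes within $O(\varepsilon)$, on the ball of radius 3, the function

$$v\mapsto-\langle h,v\rangle-\rho'\langle e,v\rangle-k\|v\|-J(v). \tag{10}$$

**Step 4: proof of (c).** Approximate $k$ by a point $k'$ of a grid of mesh $1/n$ in $[1,C]$. Define

$$\chi(v)=\rho'\langle e,v\rangle+\tfrac{k'}2\|v\|^2+J(v),\qquad \Psi(h)=\max_{\|v\|\le3}\{-\langle h,v\rangle-\chi(v)\},$$

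and let $v(h)$ be the maximizer. The map $\Psi$ is $3$-Lipschitz. Since $\chi$ is $k'$-strongly convex, $v(\cdot)$ is $1$-Lipschitz. By (6) we may assume that $\Psi(h)$, $\|v(h)\|^2$ and $\langle e,v(h)\rangle$ are within $\varepsilon$ of their means, for all cells and all $k'$.

We have $\|v\|\le(1+\|v\|^2)/2$, with equality up to $n^{-2}$ at $\tilde v$. So (10) gives

$$\Psi(h)\le D-\chi(\tilde v)+O(\varepsilon). \tag{11}$$

By strong convexity, for every $h'\in\mathbb R^n$,

$$\Psi(h')\ge-\langle h',\tilde v\rangle-\chi(\tilde v)+\tfrac{k'}2\|v(h')-\tilde v\|^2 . \tag{12}$$

Taking $h'=h$ shows that $\|v(h)-\tilde v\|=O(\sqrt\varepsilon)$. Let $\mathbb E'$ denote integration over $h'\sim\mathcal N(0,I_n/n)$ with $\tilde v$ fixed. It follows that $\mathbb E'\|v(h')\|^2=1+o(1)$ and $\mathbb E'\langle e,v(h')\rangle=t+o(1)$. Integrating (12) and using (11) gives

$$\tfrac{k'}2\,\mathbb E'\|v(h')-\tilde v\|^2\le D+O(\varepsilon).$$

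If $L$ is symmetric, so is $\chi$, and $v(\cdot)$ commutes with permutations. Hence $\mathbb E'v(h')$ is a multiple of $e$, namely $(t+o(1))e$. The left side therefore equals $k'(1-t^2)+o(1)$. With (9), this proves (c).

**Step 5: proof of (d).** Here $L^*(-\psi)=\frac12\|\psi\|^2-\langle\mathbb 1,\psi\rangle$. Multiplied by $q$, the function (10) becomes

$$\langle z,v\rangle-qk\|v\|-\frac b{2\sqrt n}\|v\|^2,\qquad z=(1-q\rho')e-qh .$$

Let $\gamma=((1-q\rho')^2+q^2)^{1/2}$. Then $\gamma\ge q$, $\ \gamma\ge(1+\rho'^2)^{-1/2}\ge c$, and $\|z\|=\gamma(1+O(\varepsilon))$.

Comparing $\tilde v$ with $\|\tilde v\|z/\|z\|$ gives $\|\tilde v-z/\gamma\|=O(\sqrt\varepsilon)$. Thus $t=(1-q\rho')/\gamma+o(1)$ and $D=q/\gamma+o(1)$. With (9), this proves the first two claims.

Comparing $\tilde v$ with $2\tilde v$ gives

$$\langle z,\tilde v\rangle-qk\|\tilde v\|-\frac{3b}{2\sqrt n}\|\tilde v\|^2\le O(q\varepsilon).$$

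Dividing by $\gamma$ proves the last claim. ∎

We record two consequences. First, (a) and (b) give $\alpha R(w)=O(1)$. By Lemma 2(iii),

$$\alpha\sqrt n\to\infty\quad\Longrightarrow\quad k\to0 . \tag{13}$$

Second, $d-t\rho+o(1)=f_{0,\alpha}(w)\le d(0,\alpha)\le d+2\varepsilon$, so

$$t\rho\ge-o(1). \tag{14}$$

### B.2. The Lasso path

Let $\omega_\lambda$ be a Lasso solution and $\psi_\lambda=\mathbb 1-A\omega_\lambda$. The residual $\psi_\lambda$ is the projection of $\mathbb 1$ onto $\lambda\{\psi:A^{\mathsf T}\psi\in K\}$, so it is continuous in $\lambda>0$. We have $\omega_\lambda\ne0$ exactly when $\lambda<\lambda_{\max}=\min\{\lambda:A^{\mathsf T}\mathbb 1\in\lambda K\}$.

Write $t(\lambda)$ and $\alpha(\lambda)$ for the parameters of $(\lambda,\psi_\lambda)$. They are continuous, and $t(\lambda)>0$ because $\langle\mathbb 1,\psi_\lambda\rangle=\|\psi_\lambda\|^2+\lambda R(\omega_\lambda)>0$. Put $\lambda_0=n^{-10}$.

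**Lemma 3.**

*(i) We have $\lambda_0<\lambda_{\max}$. Up to a positive factor, every nonzero Lasso solution belongs to a regular triple for the square loss. For $\lambda\in[\lambda_0,\lambda_{\max})$, this triple has parameters $t(\lambda)$ and $\alpha(\lambda)$.*

*(ii) There is $\lambda_1\in(\lambda_0,\lambda_{\max})$ with $d(1,\alpha(\lambda_1))=o(1)$.*

*(iii) At $\lambda_0$, either $\alpha\le n^{-10}$ or $kd\ge1-o(1)$. The first alternative holds if $c_0<1$. In all cases $\alpha(\lambda_0)\sqrt n$ stays bounded.*

*Proof.* (i) For the square loss the gap equals $\frac12\|\mathbb 1-A\omega-\psi\|^2$. Let $\Pi$ be the orthogonal projector onto the range of $A$. Then

$$\|\Pi\psi_\lambda\|\le n^3\|A^{\mathsf T}\psi_\lambda\|\le Cn^{7/2}\lambda .$$

Also $\|\Pi\mathbb 1\|\ge\|A^{\mathsf T}\mathbb 1\|/\|A\|=n\,d(1,0)/\|A\|\ge c\sqrt n$, by Lemma 2(ii). Since $A\omega_\lambda=\Pi\mathbb 1-\Pi\psi_\lambda$, we get $\|\omega_\lambda\|\ge c$ for $\lambda\le\lambda_0$. In particular $\lambda_0<\lambda_{\max}$. There are three cases.

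- If $\lambda\ge\lambda_0$ and $\|\omega_\lambda\|\ge1/n$, take $(\lambda,\omega_\lambda,\psi_\lambda)$. The gap is zero.
- If $\lambda\ge\lambda_0$ and $0<\|\omega_\lambda\|<1/n$, rescale $\omega_\lambda$ to norm $1/n$. The gap is at most $C/n\le\|\psi_\lambda\|/n$.
- If $\lambda<\lambda_0$, take $(\lambda_0,\omega_\lambda,\psi)$ with $\psi=\psi_\lambda+(\lambda_0/\lambda-1)\Pi\psi_\lambda$. The inclusion in (5) holds, and $\|\psi-\psi_\lambda\|\le\|\Pi\psi\|\le n^{-6}$. So the gap is at most $n^{-6}\|\psi\|\le\|\omega_\lambda\|\|\psi\|$.

In each case the three magnitudes lie between fixed powers of $n$. Indeed, $\lambda_{\max}\le Cn$ and $c\lambda_0/\|A\|\le\|\psi\|\le2\sqrt n$. Moreover $R(\omega_\lambda)\le R(A^+\mathbb 1)\le Cn^4$, where $A^+$ is the pseudoinverse.

(ii) As $\lambda\uparrow\lambda_{\max}$, $\psi_\lambda\to\mathbb 1$. Choose $\lambda_1$ with $t(\lambda_1)\ge1-1/n$ and apply Proposition 1(d).

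(iii) If $\|\psi_{\lambda_0}\|\ge1$, then $\alpha\le n^{-10}$. Otherwise Proposition 1(d) gives $kd\ge1-o(1)$. If $c_0<1$, then for all $\omega$

$$\|\mathbb 1-A\omega\|^2=n(1-\langle\mu+g,\omega\rangle)^2+\|(I-ee^{\mathsf T})G\omega\|^2\ge cn ,$$

so the first alternative holds. The last claim follows from (13). ∎

### B.3. Proof of Theorem 1

Include in $\mathcal G_n$ the events of Proposition 1 for $L$ and for the square loss. Suppose the theorem fails. Since $Q$ is Lipschitz, there are $\delta>0$, a subsequence of realizations in $\mathcal G_n$, and regular triples for $L$, indexed by 1, such that

$$\rho_1\ge\delta+\sup_{\lambda>0}\rho(\omega_\lambda)\ge\delta . \tag{15}$$

We will find a Lasso triple, indexed by 2, that contradicts (15). We pass to further subsequences freely.

**Case A: $\alpha_1\sqrt n\to\infty$.** Put $\bar\alpha=(\alpha_1/\sqrt n)^{1/2}$. Then $\bar\alpha\sqrt n\to\infty$ and $\bar\alpha R(w_1)=O(\bar\alpha/\alpha_1)\to0$. By (13), uniformly in $|t|\le1$,

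$$d(t,\bar\alpha)\ge f_{t,\bar\alpha}(w_1)=t\rho_1-o(1). \tag{16}$$

Taking $t=1$ and using Lemma 3(ii), we get $\bar\alpha<\alpha(\lambda_1)$ for large $n$. By Lemma 3(iii), $\bar\alpha>\alpha(\lambda_0)$. By continuity, some Lasso triple has $\alpha_2=\bar\alpha$ and $t_2>0$.

For this triple $k_2\to0$ by (13), so $-o(1)\le d_2\le t_2\rho_2+o(1)$. As $t_2^2+d_2^2\to1$, the number $t_2$ is bounded away from zero. Now (16) gives $\rho_2\ge\rho_1-o(1)$, contradicting (15).

**Case B: $\alpha_1\sqrt n$ stays bounded.** By Lemma 2(ii), $\liminf d_1>0$. By Lemmas 2(i) and 3(ii), $\alpha_1<\alpha(\lambda_1)$ for large $n$. Choose the Lasso triple and a number $x\in[0,1]$ as follows.

- If $\alpha_1\ge\alpha(\lambda_0)$, take a triple with $\alpha_2=\alpha_1$, and $x=1$.
- If $\alpha_1<\alpha(\lambda_0)\le n^{-10}$, take the triple at $\lambda_0$, and $x=1$.
- Otherwise take the triple at $\lambda_0$, and $x=\alpha_1/\alpha_2$. By Lemma 3(iii), $k_2d_2\ge1-o(1)$ and $c_0\ge1$, so $L$ is symmetric.

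In all three situations $\alpha_1\le\alpha_2$ and $(\alpha_1-x\alpha_2)\sqrt n\to0$. Write $f_i=f_{t_i,\alpha_i}$. By (7) and Proposition 1(a),

$$f_1(w_1)-f_1(w_2)\ge\tfrac{d_1}2\|w_1-w_2\|^2-o(1),\qquad f_2(w_2)-f_2(w_1)\ge-o(1).$$

Add $x$ times the second inequality to the first. The penalty terms cancel up to $o(1)$. By (15), $\|w_1-w_2\|$ is bounded away from zero. From now on let $x,t_i,d_i,k_i,\rho_i$ denote limits along a subsequence. We obtain

$$(t_1-xt_2)(\rho_1-\rho_2)+(1-x)(k_1-k_2)>0 . \tag{17}$$

We show that both terms are nonpositive.

First, $|t_1|\le t_2$. Otherwise Lemma 2(i) would give $d_1\ge d_2\ge0$. Then $t_1^2+d_1^2>t_2^2+d_2^2=1$, against Proposition 1(b). When $x=1$, this already contradicts (17). It remains to treat the third situation, in which $d_2>0$ and $k_2\ge1/d_2\ge1$.

Second, $k_1\le k_2$. This is clear if $k_1\le1$. Otherwise, Proposition 1(b) and (c) give

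$$k_1\le\frac{d_1}{1-t_1^2}\le\frac1{\sqrt{1-t_1^2}}\le\frac1{\sqrt{1-t_2^2}}=\frac1{d_2}\le k_2 .$$

Third, $t_1\le xt_2$. This is clear if $t_2=0$, so let $t_2>0$. Put $r=\lim\alpha_2R(w_2)$. By Proposition 1(a) and (14),

$$r=t_2\rho_2+k_2-d_2\ge t_2^2/d_2>0 .$$

The inequality $d(t_1,\alpha_1)\ge f_1(w_2)$ gives in the limit $xr\ge t_1\rho_2+k_2-d_1$. The Cauchy–Schwarz inequality gives $t_1t_2+d_1d_2\le1$. Therefore

$$\begin{aligned}(xt_2-t_1)\,r&\ge(t_2-t_1)k_2-t_2d_1+t_1d_2\\&\ge\frac{(t_2-t_1)-t_2(1-t_1t_2)+t_1(1-t_2^2)}{d_2}=0 .\end{aligned}$$

Both terms in (17) are nonpositive, which is a contradiction. ∎

### B.4. Proof of Theorem 2

When $\Sigma=I_p$, the first iterate is $\tau nS_\alpha(\mu+g)$ with $\alpha=\lambda/n$. If $d(1,\alpha)>0$, its direction $w_2$ maximizes $f_{1,\alpha}$ on the unit sphere. Put $\rho_2=\langle\mu,w_2\rangle$. Suppose that (15) holds with first iterates in place of Lasso solutions.

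In Case A, take $\alpha=\bar\alpha$. By (16), $d(1,\bar\alpha)\ge\rho_1-o(1)>0$. Then $\bar\alpha R(w_2)=O(1)$, so $\langle g,w_2\rangle\to0$ by Lemma 2(iii). Hence $\rho_2\ge d(1,\bar\alpha)-o(1)\ge\rho_1-o(1)$, a contradiction.

In Case B, take $\alpha=\alpha_1$. By Lemma 2(ii), $d(1,\alpha_1)>0$ for large $n$. The derivation of (17) applies with $x=t_2=1$ and yields $(t_1-1)(\rho_1-\rho_2)>0$. This is impossible, since $t_1\le1$ and $\rho_1>\rho_2$. ∎

## C. Subsampling

### C.1. Proof of Corollary 1

Let $n'=\lfloor\kappa n\rfloor$ and apply Lemma 3(i) to the first $n'$ samples. Padding $\psi$ with zeros turns each resulting triple into a regular triple for $L(u)=\frac12\sum_{i\le n'}(1-u_i)^2$. Section B.3 covers all such triples, which proves the corollary. ∎

In the same way, Section B.4 shows that for $\Sigma=I_p$ and any $c_0$,

$$\mathcal E_1\le\mathcal E_{\rm Lasso}(\lfloor\kappa n\rfloor)+o_{\mathbb P}(1). \tag{18}$$

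### C.2. Proof of Theorem 3

**The model.** Fix $M>0$ with $Q(\sqrt\kappa M/2)\le\delta/2$. Fix $\xi>0$ with $(1+\xi)\sqrt\kappa<1$. Let $\theta$ be a large constant and $H=(1+\xi)\theta$. The entries of $\mu$ form three groups.

| Group | Number of entries | Value |
|---|---|---|
| 0 | $\lfloor n\theta/Q(\theta)\rfloor$ | $0$ |
| 1 | $\lfloor n/Q(\theta)\rfloor$ | $M/\sqrt n$ |
| 2 | $\lfloor n/(\theta H^2)\rfloor$ | $H/\sqrt n$ |

For fixed $\theta$, Assumptions 1 and 2 hold, and the fraction of nonzero entries is at most $2/\theta$.

We apply Section B to $n'=\lfloor s^2n\rfloor$ samples, where $s\in\{1,\sqrt\kappa\}$. In group $j$, the entries of $\sqrt{n'}\mu$ tend to $m_j$, and their number divided by $n'$ tends to $\pi_j$, where

$$(m_0,m_1,m_2)=(0,\,sM,\,sH),\qquad (\pi_0,\pi_1,\pi_2)=\frac1{s^2}\Big(\frac\theta{Q(\theta)},\ \frac1{Q(\theta)},\ \frac1{\theta H^2}\Big).$$

In particular $\pi_2m_2^2=1/\theta$.

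**Limit equations.** Take any sequence of nonzero Lasso solutions, with their triples from Lemma 3(i). Let $(t,a,d,k,\rho)$ be a limit point of $(t,\alpha\sqrt{n'},d,k,\rho)$.

If $a=\infty$, then $\rho=0$, because $|\langle\mu,w\rangle|\le\|\mu\|_\infty\|w\|_1=O(1/(\alpha\sqrt{n'}))$.

If $a<\infty$, then $d>0$, and (7) shows that $w-\eta/\|\eta\|\to0$, where $\eta=S_\alpha(t\mu+g)$. The law of large numbers applies to $\|\eta\|^2$, $\langle\mu,\eta\rangle$ and $\langle g,\eta\rangle$. These quantities are Lipschitz in $(t,a)$ with bounded constants, so we may include their locally uniform convergence in the good event. Put $Y_j=S_a(tm_j+Z)$. Using Stein's identity $\mathbb E[ZY_j]=\mathbb P(Y_j\ne0)$, we get

$$1-t^2=d^2=\sum_j\pi_j\mathbb EY_j^2,\qquad \rho d=\sum_j\pi_jm_j\mathbb EY_j,\qquad kd=\sum_j\pi_j\mathbb P(Y_j\ne0)\le1 . \tag{19}$$

The last inequality is trivial if $k\le1$, and follows from Proposition 1(c) otherwise. If $t<0$, then $\rho\le0$, so we may assume $t\ge0$.

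We now study (19) as $\theta\to\infty$. All asymptotic notation below refers to this limit and is uniform over solutions. We use the following Gaussian tail bounds, valid for $z>0$ and $y\ge0$:

$$Q(z+y)\le e^{-zy}Q(z),\qquad \mathbb E(Z-z)_+\le\frac{Q(z)}z,\qquad \mathbb E(Z-z)_+^2\le\frac{2Q(z)}{z^2}. \tag{20}$$

The last two are asymptotic equalities as $z\to\infty$.

Put $u=a-tm_1$. By (19), $\pi_1Q(u)\le1$, so $u\ge\theta$. By (19) and (20), groups 0 and 1 together contribute at most $2/\theta^2$ to $d^2$. Group 2 contributes at most $\pi_2(m_2^2+1)\le2/\theta$. Hence $d\to0$ and $t\to1$.

**The full sample ($s=1$).** By the Cauchy–Schwarz inequality, group 2 contributes at most $\sqrt{\pi_2}\,m_2=\theta^{-1/2}$ to $\rho$. For group 1 there are two cases.

If $a\le(1+\xi/2)\theta$, Jensen's inequality gives, for large $\theta$,

$$d^2\ge\pi_2(tH-a)_+^2\ge\frac{\xi^2}{9(1+\xi)^2\theta}.$$

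Group 1 then contributes at most $\pi_1MQ(u)/(ud)\le M/(\theta d)=O(\theta^{-1/2})$ to $\rho$.

If $a>(1+\xi/2)\theta$, the Cauchy–Schwarz inequality bounds its contribution by

$$M\big(\pi_1\mathbb P(Y_1\ne0)\big)^{1/2}\le M\Big(\frac{2Q((1+\xi/2)\theta-M)}{Q(\theta)}\Big)^{1/2}\to0 .$$

So for large $\theta$, every limit point on the full sample has $\rho\le\delta$.

**The subsample ($s=\sqrt\kappa$).** Take $\lambda=(n')^{-10}$. By Section B.2, $t\ge0$, $a<\infty$, and either $a=0$ or $kd\ge1$. Since $a\ge u\ge\theta$, the second alternative holds. Thus

$$\sum_j\pi_j\mathbb P(Y_j\ne0)=1 .$$

Group 2 contributes at most $\pi_2\to0$ to this sum. By (20), group 0 and the lower tail of group 1 contribute

$$2\pi_0Q(u+tm_1)+\pi_1Q(u+2tm_1)\le(2\theta+1)e^{-\theta tm_1}\to0 .$$

Hence $\pi_1Q(u)\to1$, that is, $Q(u)/Q(\theta)\to\kappa$. By (20), $u=\theta+O(1/\theta)$.

Again by (20), group 0 and the lower tail of group 1 contribute $o(\theta^{-2})$ to $d^2$. So does group 2, because $a-tm_2\ge(1-(1+\xi)\sqrt\kappa)\,\theta$. Since $\mathbb EY_2\ge0$, we obtain

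$$d^2=\frac{2+o(1)}{\theta^2},\qquad \rho d\ge\pi_1m_1\mathbb EY_1=\frac{\sqrt\kappa M+o(1)}\theta .$$

Therefore $\rho\ge\sqrt\kappa M/\sqrt2-o(1)$. For large $\theta$, every limit point has $\rho\ge0.6\sqrt\kappa M$.

**Conclusion.** Fix $\theta\ge2/\delta$ large enough for both estimates, and let $n\to\infty$. With probability tending to one, all Lasso solutions on the full sample have $\rho\le2\delta$. Their error is then at least $Q(2\delta)\ge\frac12-\delta$. With probability tending to one, the chosen solution on the subsample has $\rho\ge\sqrt\kappa M/2$, hence error at most $\delta/2$. The bound on $\mathcal E_1$ follows from (18). ∎
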